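\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Minimax Regret for Reinforcement Learning with a Linear Optimal $Q$-Function by Illuminating the Confidence Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax regret of average-reward Reinforcement Learning (RL) when the only available structure is that the optimal action-bias function $q^*$ is linear in $d$ known features. Given a bound $H$ on the span of the optimal bias function, our algorithm has regret $\tilde O(\sqrt{2^dHT})$\footnote{$\tilde O$ and $\tilde\Theta$ hide logarithmic factors. The bound is informative only when $d\le\log_2T$, so powers of $d$ are among these factors.} along a single trajectory. The state space, the transition model and the number of actions are arbitrary, and only the differences of $q^*$ between actions need to be linear. For large $T$ we prove a lower bound of $\Omega(\sqrt{2^dHT})$ on finite communicating MDPs with two actions. Thus $2^d$ takes exactly the place that the number of state-action pairs has in the tabular theory. The upper bound rests on a robust form of the fractional illumination theorem for convex bodies, which applies to any compactly supported density and keeps the optimal base $2$.
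\end{abstract}

\section{Introduction}
We study an agent that acts in an unknown Markov Decision Process (MDP) for $T$ steps, without resets. At each step it sees a state, picks an action, collects a reward and moves to a new state. Its regret is the amount by which its total reward falls short of $T$ times the optimal average reward. With $S$ states, $A$ actions and an optimal bias function of span at most $H$, the minimax regret for large $T$ is $\tilde\Theta(\sqrt{SAHT})$ \citep{jaksch,zhangji}.

For large state spaces, the assumptions in use are of two kinds. The first kind restricts the dynamics, for example by making the transition model linear. The second kind, \emph{realizability}, says only that the optimal action values lie in a known class. The basic case is a linear class of dimension $d$.

\citet{zhangji} reached the optimal tabular rate by reading information about the optimal bias function directly from the rewards along the trajectory. Their starting point is that the regret over any time interval is close to the sum of the optimal gaps of the actions played. This fact involves neither $S$ nor an estimate of the transition model. We show that it is the only statistical information needed to attain the minimax regret under linear realizability.

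\subsection{Related Work}
For tabular MDPs, \citet{jaksch} bounded the regret in terms of the diameter, and \citet{bartlett} in terms of the span. \citet{zhangji} obtained $\tilde O(\sqrt{SAHT})$. \citet{boone} did so with a tractable algorithm that does not know $H$, and \citet{zamir} reduced the lower-order terms. With function approximation, \citet{wei} proved $\sqrt T$ regret for linear MDPs, and \citet{he} for classes whose Bellman errors have low complexity.

Linear realizability has mostly been studied with a finite horizon $H$. Polynomial sample complexity is possible if the system is deterministic \citep{wen} or if the optimal state values are linear too \citep{du}. In general $2^{\Omega(\min\{d,H\})}$ samples are needed, as \citet{weisz21} showed with exponentially many actions. \citet{weisz22} proved a lower bound of $2^{\Omega(\min\{d^{1/4},H^{1/2}\})}$ with polynomially many actions, and asked what happens with a fixed number of actions and stochastic transitions. \citet{kane} gave computational lower bounds and, for deterministic transitions and three actions, an $\exp(\tilde O(\min\{d,\sqrt H\}))$ upper bound. In the average-reward setting, the generic method of trying the greedy policies of a net of parameters gives regret $T^{1-\Theta(1/d)}$. Models in which only the gaps are parametric go back to \citet{murphy} and \citet{robins}.

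The illumination problem of \citet{hadwiger} and \citet{boltyanski} asks how many smaller homothetic copies are needed to cover a convex body in $\R^d$. \citet{naszodi} introduced its fractional version. \citet{gorodzha} recently proved that the fractional illumination number is at most $2^d$, and this is the closest result to our main lemma.

\subsection{Main Contribution}
We prove that the minimax regret under linear realizability is $\tilde\Theta(\sqrt{2^dHT})$. This fixes the base of the exponential in $d$ together with the powers of $H$ and $T$. The upper bound (Theorem~\ref{thm:upper}) assumes only linear gaps and allows any number of actions. The lower bound (Theorem~\ref{thm:lower}) has a fully linear $q^*$ and two actions. So neither the stronger assumption nor a small action set improves the rate.

\textbf{Our Approach:} we keep a confidence set of parameters whose predicted gaps explain the observed rewards. The agent does not act greedily for a plausible parameter. It acts greedily for a point $v$, possibly far outside the confidence set, that illuminates a large part of the set. The predicted sum of gaps is then a convex function of the parameter that vanishes at $v$. If the policy performs badly, convexity forces a fraction $\Omega(2^{-d}/d)$ of the confidence set to mispredict the loss, whichever states were visited.

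\section{Preliminaries}
The MDP has a measurable state space $\mathcal S$ and a finite action set $\mathcal A$. When action $a_t$ is taken in state $s_t$, the pair $(r_t,s_{t+1})\in[0,1]\times\mathcal S$ is drawn from an unknown law depending on $(s_t,a_t)$. We write $r_{s,a}$ for the mean reward and $P_{s,a}h$ for the mean of $h$ at the next state. The span of $h$ is $sp(h)=\sup h-\inf h$.

\begin{assumption}\label{as:span}
There are $\rho^*\in\R$ and a measurable $h^*:\mathcal S\to\R$ such that
\begin{equation}\label{eq:bellman}
h^*(s)+\rho^*=\max_{a\in\mathcal A}\,(r_{s,a}+P_{s,a}h^*)\qquad\text{for all }s,
\end{equation}
and $sp(h^*)\le H$ for a known $H\ge1$.
\end{assumption}

Equation \eqref{eq:bellman} has a solution in every finite weakly communicating MDP. Evaluating it where $h^*$ approaches its infimum and its supremum shows that $\rho^*\in[0,1]$.

\begin{definition}[Optimal gap]
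The optimal action-bias function is $q^*(s,a)=r_{s,a}-\rho^*+P_{s,a}h^*$. The optimal gap is $reg_{s,a}=h^*(s)-q^*(s,a)\ge0$.
\end{definition}

The agent knows a measurable feature map $\phi:\mathcal S\times\mathcal A\to\R^d$ with $\|\phi(s,a)\|_2\le1$. For $\theta\in\R^d$, the greedy policy $\pi_\theta$ picks the first action that maximizes $\langle\phi(s,a),\theta\rangle$. The gap predicted by $\theta$ is
\[
\Delta_\theta(s,a)=\max_{a'\in\mathcal A}\,\langle\phi(s,a')-\phi(s,a),\theta\rangle .
\]

\begin{assumption}\label{as:linear}
There is $\theta^*\in\R^d$ such that $reg_{s,a}=\Delta_{\theta^*}(s,a)$ for all $(s,a)$, and $\|\theta^*\|_2\le W$ for a known $W\ge1$.
\end{assumption}

This holds if $q^*(s,a)=\langle\phi(s,a),\theta^*\rangle$. It still holds if an arbitrary unknown function of $s$ is added to the right side.

\textbf{The reinforcement learning problem.} The agent starts from an arbitrary state and plays $T$ steps. Its regret is
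\[
\mathcal R(T)=T\rho^*-\sum_{t=1}^Tr_t .
\]
We write $\vol$ for Lebesgue measure and $\Ball(x,r)$ for a closed Euclidean ball. Logarithms are natural unless a base is shown.

\section{Algorithm Description}
\subsection{Framework of Testing a Target}
Algorithm~\ref{alg:main} (\emph{EBI}) uses the constants
\[
\gamma=\log\frac{3T^2}{\delta},\qquad \alpha=\frac{1}{16(d+1)2^d},\qquad K=\Big\lceil\frac{d\log((W+1)T)}{\alpha}\Big\rceil .
\]
It works at levels $j=0,1,2,\dots$, with
\[
n_j=4^j\lceil H\gamma\rceil,\qquad \epsilon_j=60\cdot2^{-j},\qquad b_j=n_j\epsilon_j .
\]

\textbf{Lowering the target:} The agent holds an optimistic guess $\rho$ of $\rho^*$ and tests it at accuracy $\epsilon_j$. A rejected target is lowered by $\epsilon_j$. An accepted target is tested again at the next level.

\textbf{Episodes with a budget:} A test consists of episodes, each of which follows one greedy policy. For a time interval $I$, the deficit and the predicted sum of gaps are
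\[
D_I=\sum_{t\in I}(\rho-r_t),\qquad F_I(\theta)=\sum_{t\in I}\Delta_\theta(s_t,a_t).
\]
An episode \emph{fails} as soon as its deficit exceeds $(6d+3)b_j$. It \emph{passes} if it completes $n_j$ steps without failing. Stopping rules of this kind are used, for example, by \citet{azar}.

\textbf{Building the confidence set:} If $\rho$ is close to $\rho^*$, then $F_I(\theta^*)$ is close to $D_I$. After a failed episode the agent discards every $\theta$ for which $F_I(\theta)$ is far from $D_I$.

\begin{algorithm}[t]
\caption{EBI: Eliminate By Illumination}\label{alg:main}
\textbf{Input:} $H$, $W$, $\delta$, $T$.\qquad \textbf{Initialize:} $\rho\leftarrow1$, $j\leftarrow0$.
\begin{algorithmic}[1]
\LOOP
\STATE Run Test$(\rho,j)$, halting everything once $T$ steps have been played in total;
\STATE If it accepts, set $j\leftarrow j+1$; if it rejects, set $\rho\leftarrow\rho-\epsilon_j$.
\ENDLOOP
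\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Test$(\rho,j)$}\label{alg:test}
\begin{algorithmic}[1]
\STATE $\Theta\leftarrow\Ball(0,W+1)$;
\WHILE{fewer than $K$ episodes of this test have passed}
\STATE $v\leftarrow$ a light source for the uniform distribution on $\Theta$ (Definition~\ref{def:core});
\STATE Follow $\pi_v$ until the episode fails or passes, and let $I$ be its time interval;
\IF{the episode failed}
\STATE $\Theta\leftarrow\{\theta\in\Theta:|F_I(\theta)-D_I|\le3b_j\}$;
\STATE If $\vol\Theta<\vol\Ball(0,1/T)$, \textbf{return} reject;
\ENDIF
\ENDWHILE
\STATE \textbf{return} accept.
\end{algorithmic}
\end{algorithm}

\subsection{Faster Elimination by Illuminating the Confidence Set}
The agent cannot control which states it visits. What it knows in advance is that, if it follows $\pi_v$, then $F_I$ will be convex and $F_I(v)=0$. The choice of $v$ has to work for every such function.

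\textbf{Plausible parameters eliminate too little:} Suppose that $\Theta$ is concentrated near a sphere and $v$ lies on the sphere. A convex function can vanish at $v$ and equal $D_I$ on the whole sphere outside a tiny cap. A failed episode then removes only that cap.

\textbf{Illumination from outside:} Suppose that $F_I\le D_I$ on a convex body $L$, and let $\lambda<1$. Then $F_I\le\lambda D_I$ on the smaller copy $(1-\lambda)v+\lambda L$, so the parameters in this copy predict too small a loss. By moving $v$, the agent can place the copy anywhere.

\textbf{The core of the confidence set:} It is tempting to let $L$ be the convex hull of $\Theta$. But $F_I$ may exceed $D_I$ on a negligible corner of the hull, and then the argument gives no progress. We need a body that is deep, so that cutting it removes much of $\Theta$, and also large, so that a smaller copy of it covers much of $\Theta$. The main lemma achieves both with the base $2$, using a half-space depth region in the sense of \citet{tukey}.

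\begin{definition}[Core and light source]\label{def:core}
Let $\nu$ be a probability measure on $\R^d$ and let $\lambda=\frac d{d+1}$. An open half-space $G$ is \emph{small} if $\nu(G)<\alpha$. The \emph{core} $L$ of $\nu$ is the set of points that lie in no small half-space. A point $v\in\R^d$ is a \emph{light source} for $\nu$ if
\[
\nu\big((1-\lambda)v+\lambda L\big)>\alpha .
\]
\end{definition}

\begin{lemma}[Main Lemma]\label{lem:main}
Let $\nu$ be a probability measure on $\R^d$ with a density and compact support.
\begin{enumerate}
\item[(i)] A light source for $\nu$ exists.
\item[(ii)] Let $v$ be a light source and let $F:\R^d\to\R$ be convex with $F(v)=0$. If $\tau\ge0$ and $D>(2d+1)\tau$, then
\[
\nu\{\theta:|F(\theta)-D|>\tau\}\ \ge\ \alpha=\frac{1}{16(d+1)2^d}.
\]
\end{enumerate}
\end{lemma}

The mass in Definition~\ref{def:core} is continuous in $v$, so the light sources form an open set. For definiteness, the algorithm takes the first one in a fixed enumeration of $\mathbb Q^d$.

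\section{Main Results}
\begin{thm}[Upper bound]\label{thm:upper}
There is an absolute constant $C$ such that the following holds. Under Assumptions~\ref{as:span} and~\ref{as:linear}, for every $T\ge1$, every $\delta\in(0,1)$ and every initial state, with probability at least $1-\delta$ the regret of EBI satisfies
\[
\mathcal R(T)\le C\,d^3\sqrt{2^dHT}\,\log\frac{2WT}{\delta}.
\]
Taking $\delta=\frac1{2T}$ gives $\E[\mathcal R(T)]=\tilde O(\sqrt{2^dHT})$.
\end{thm}

\begin{thm}[Lower bound]\label{thm:lower}
Let $d\ge2$, $H\ge6$ and $T\ge H$. There are $2^{d-1}$ finite communicating MDPs with two actions, sharing their states, features, rewards and initial state, with the following properties. Each has $sp(h^*)\le H$ and $q^*(s,a)=\langle\phi(s,a),\theta^*\rangle$ with $\|\theta^*\|_2=H\sqrt d$. Every algorithm satisfies, on at least one of them,
\[
\E[\mathcal R(T)]\ge\frac1{768}\min\Big\{\frac{T}{d^3},\ \sqrt{2^dHT}\Big\}-H .
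\]
\end{thm}

Suppose also that $W\ge H\sqrt d$ and that $T$ exceeds a large absolute constant times $2^dH$. Then the two bounds on the expected regret agree up to a power of $\log(WT)$, and the minimax regret is $\tilde\Theta(\sqrt{2^dHT})$ for every number of actions $A\ge2$. The upper bound carries over to a finite horizon.

\begin{corollary}\label{cor:finite}
Consider an MDP with horizon $H$, rewards in $[0,1]$, a fixed initial distribution and optimal expected return $J^*$. Suppose that its optimal value functions satisfy $V_k^*(s)-Q_k^*(s,a)=\Delta_{\theta^*}((s,k),a)$ at every step $k$, for one $\theta^*$ with $\|\theta^*\|_2\le W$. With probability at least $1-\delta$, the total reward of EBI over $N$ rollouts is at least
\[
NJ^*-C\,d^3H\sqrt{2^dN}\,\log\frac{2WHN}{\delta}.
\]
\end{corollary}

Theorem~\ref{thm:lower} and Corollary~\ref{cor:finite} are proved in Appendices~\ref{app:lower} and~\ref{app:cor}.

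These results are statistical. The set $\Theta$ is in general not convex, and we give no efficient way to compute a light source. Theorem~\ref{thm:upper} is a worst-case statement over feature maps, and it does not replace the tabular bounds when $S$ and $A$ are small.

\section{Analysis of EBI (Proof Sketch of Theorem~\ref{thm:upper})}
There is one bad event, and it concerns only the true parameter. Outside it, the analysis is deterministic. Full proofs are in Appendix~\ref{app:upper}.

\subsection{Probability of the Bad Event}
\begin{definition}[Bad event]
Let $B$ be the event that some interval $I\subseteq\{1,\dots,T\}$ satisfies
\[
\Big|\sum_{t\in I}(r_t+reg_{s_t,a_t}-\rho^*)\Big|>16\sqrt{H|I|\gamma}+44H\gamma .
\]
\end{definition}

\begin{lemma}[Bound of $\Prob(B)$]\label{lem:bad}
Under Assumption~\ref{as:span}, $\Prob(B)\le\delta$ for any algorithm.
\end{lemma}

This is a version of the concentration bound of \citet{zhangji} for \emph{flat} MDPs, in which all actions are optimal. Adding $reg_{s,a}$ to the rewards makes any MDP flat. Since $H\gamma\le n_0\le\sqrt{n_0n_j}=2^{-j}n_j$, on the good event $B^C$ we have
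\begin{equation}\label{eq:good}
\Big|F_I(\theta^*)-\sum_{t\in I}(\rho^*-r_t)\Big|\le b_j\qquad\text{whenever }|I|\le n_j .
\end{equation}

\subsection{Regret when the Good Event Occurs}
\textbf{Number of episodes:} By Lemma~\ref{lem:main}, each failed episode removes at least an $\alpha$ fraction of the volume of $\Theta$.

\begin{lemma}\label{lem:episodes}
Every test has at most $2K$ episodes.
\end{lemma}

\textbf{Regret of an episode:} An accurate target is never rejected, because a ball around $\theta^*$ survives every update. So the target stays optimistic, and the deficit bounds the regret.

\begin{lemma}\label{lem:optimism}
On $B^C$, we always have $\rho^*\le\rho\le1$, and a test at level $j$ rejects only if $\rho>\rho^*+\epsilon_j$. Each episode at level $j$ has regret at most $(6d+4)b_j$.
\end{lemma}

\textbf{Number of tests:} A passed episode certifies that the target is nearly attainable, which leaves little room for later rejections.

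\begin{lemma}\label{lem:tests}
On $B^C$, at most $12d+8$ tests are started at each level.
\end{lemma}

Level $j$ therefore costs $O(d^2Kn_02^j)$, while completing it takes at least $Kn_04^j$ steps. Summing over the levels gives $\mathcal R(T)=O(d^2\sqrt{Kn_0T})=\tilde O(\sqrt{2^dHT})$.

\section{Conclusion}
Under linear realizability of $q^*$, or only of its gaps, the minimax regret of average-reward RL is $\tilde\Theta(\sqrt{2^dHT})$, even with two actions. The factor $2^d$ is the one from the illumination problem, and the cube is the extremal example in both settings. We leave open whether the same rate can be reached without knowing $H$, whether it can be reached in time polynomial in $T$, and whether the base $2$ is also optimal for finite horizons polynomial in $d$.

\newpage
\appendix
\section*{Appendices}
\textbf{Organization.} Appendix~\ref{app:basic} collects three standard facts. Appendix~\ref{app:upper} proves Lemmas~\ref{lem:main}--\ref{lem:tests} and Theorem~\ref{thm:upper}. Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}, and Appendix~\ref{app:cor} proves Corollary~\ref{cor:finite}.

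\section{Some Basic Lemmas}\label{app:basic}
\begin{lemma}[Helly's theorem]\label{lem:helly}
If finitely many convex subsets of $\R^d$ have empty intersection, then some subfamily of at most $d+1$ of them has empty intersection.
\end{lemma}

\begin{lemma}\label{lem:simplex}
Let $L\subset\R^d$ be compact and convex with nonempty interior. Let $\Sigma\subseteq L$ be a simplex of maximal volume, and suppose that its centroid is the origin. Then $L\subseteq(d+2)\Sigma$ and $-L\subseteq d\,\Sigma$.
\end{lemma}
\begin{proof}
Let $\beta_0,\dots,\beta_d$ be the barycentric coordinates of $\Sigma$. Replacing the $i$-th vertex by $x$ multiplies the volume by $|\beta_i(x)|$, so $|\beta_i|\le1$ on $L$. For $c\ne0$ we have $\beta_i(x/c)=\frac1{d+1}+\frac1c\big(\beta_i(x)-\frac1{d+1}\big)$. When $x\in L$, this is nonnegative both for $c=d+2$ and for $c=-d$.
\end{proof}

\begin{lemma}[Freedman-type inequality]\label{lem:freedman}
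Let $x_1,\dots,x_n$ be martingale differences with $|x_t|\le R$, and let $V$ be the sum of their conditional variances. For fixed $\eta\in(0,1/R]$, with probability at least $1-e^{-\gamma}$ we have $\sum_tx_t\le\eta V+\gamma/\eta$.
\end{lemma}
\begin{proof}
Since $e^y\le1+y+y^2$ for $|y|\le1$, conditioning step by step gives $\E\exp(\eta\sum_tx_t-\eta^2V)\le1$. Apply Markov's inequality.
\end{proof}

\section{Missing Proofs in the Analysis of Theorem~\ref{thm:upper}}\label{app:upper}
\subsection{Proof of Lemma~\ref{lem:main}}
The core $L$ is an intersection of closed half-spaces, and it lies in the convex hull of the support of $\nu$. So it is compact and convex. Every small half-space is disjoint from $L$, and every point outside $L$ lies in a small half-space.

Steps 1--3 show that a uniform point of $L$, moved about halfway towards a sample of $\nu$, stays near $L$ with probability at least $\frac12$. Step 4 turns this into a covering statement. For a measure supported on $L$, Step 4 alone gives the base $2$ in the theorem of \citet{gorodzha}, and we claim no novelty for that step. The use of $\vol(L+L)=2^d\vol L$ in such arguments goes back to \citet{danzer}. The new difficulty is that almost all the mass of $\nu$ may lie outside $L$.

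\textbf{Step 1: most of the mass is near the core.} We first show, by the argument used for the centerpoint theorem, that
\begin{equation}\label{eq:helly}
\nu(G)\le(d+1)\alpha\qquad\text{for every open half-space $G$ disjoint from $L$.}
\end{equation}
Let $Q\subset G$ be compact and convex. It is covered by finitely many small half-spaces $G_i$, so the convex sets $Q\setminus G_i$ have empty intersection. By Lemma~\ref{lem:helly}, at most $d+1$ of the $G_i$ already cover $Q$, and $\nu(Q)\le(d+1)\alpha$. Letting $Q$ increase to $G$ proves \eqref{eq:helly}.

If $L$ were empty or contained in a hyperplane, we could apply \eqref{eq:helly} to both sides of a hyperplane. As $\nu$ has a density, this would give $1\le2(d+1)\alpha$, which is false. So $L$ has nonempty interior.

Definition~\ref{def:core} commutes with translations, so we may choose the origin and $\Sigma$ as in Lemma~\ref{lem:simplex}. Let $g(x)=\inf\{c>0:x\in cL\}$. This function is continuous, positively homogeneous and subadditive, and $L=\{g\le1\}$.

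Let $X\sim\nu$, and let $U$ be uniform on $L$ and independent of $X$. Let $E$ be the event $X\in(d+2)\Sigma$. The complement of $(d+2)\Sigma$ is a union of $d+1$ open half-spaces disjoint from $L$. By \eqref{eq:helly} and $d+1\le2^d$,
\[
\Prob(E^C)\le(d+1)^2\alpha\le\tfrac1{16}.
\]
On $E$, Lemma~\ref{lem:simplex} and $\Sigma\subseteq L$ give
\begin{equation}\label{eq:speed}
g(X-U)\le g(X)+g(-U)\le2d+2 .
\end{equation}

\textbf{Step 2: outside the core, the moving point has low density.} For $t\in[0,1)$ let $Z_t=(1-t)U+tX$. Its density is
\[
p_t(w)=\frac{\nu\{x:\ w\in tx+(1-t)L\}}{(1-t)^d\vol L}.
\]
Let $w\notin L$ and take a small half-space $G\ni w$. Suppose that $w=tx+(1-t)u$ with $u\in L$. The complement of $G$ is convex and contains $u$ but not $w$, so $x\in G$. Hence the numerator of $p_t(w)$ is less than $\alpha$. The shell $\Gamma=\{1<g\le1+\frac1d\}$ lies outside $L$ and has volume at most $(e-1)\vol L$. Therefore
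\begin{equation}\label{eq:shell}
\Prob(Z_t\in\Gamma)\le2\alpha(1-t)^{-d}.
\end{equation}

\textbf{Step 3: the moving point is unlikely to cross the shell.} Let $t_*=\frac{d+1}{2d+1}$, so that $(1-t_*)^{-d}=(2+\frac1d)^d\le\sqrt e\,2^d$. Let $\zeta$ be the length of $\{t\in[0,t_*]:Z_t\in\Gamma\}$. By \eqref{eq:shell} and Fubini's theorem,
\[
\E\zeta\le2\alpha\int_0^{t_*}(1-t)^{-d-1}dt\le\frac{2\sqrt e\,2^d\alpha}{d}.
\]
Suppose that $E$ occurs and $g(Z_{t_*})>1+\frac1d$. We have $g(Z_0)\le1$. Let $t_2$ be the first time at which $g(Z_t)=1+\frac1d$, and let $t_1$ be the last earlier time at which $g(Z_t)\le1$. Then $Z_t\in\Gamma$ for $t\in(t_1,t_2)$, and by \eqref{eq:speed},
\[
\tfrac1d\le g(Z_{t_2})-g(Z_{t_1})\le(t_2-t_1)\,g(X-U)\le(2d+2)\,\zeta .
\]
By Markov's inequality, this event has probability at most $d(2d+2)\E\zeta\le4\sqrt e\,(d+1)2^d\alpha=\sqrt e/4$. Since $\frac{\sqrt e}4+\frac1{16}<\frac12$, we get $g(Z_{t_*})\le1+\frac1d$ with probability at least $\frac12$. As $Z_{t_*}=t_*(X+\lambda U)$ and $(1+\frac1d)/t_*=2+\frac1d$, this says that
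\begin{equation}\label{eq:sum}
\Prob\big(X+\lambda U\in(2+\tfrac1d)L\big)\ge\tfrac12 .
\end{equation}

\textbf{Step 4: reflection.} Let $f_+$ and $f_-$ be the densities of $X+\lambda U$ and $X-\lambda U$, namely
\[
f_\pm(y)=\frac{\nu(y\mp\lambda L)}{\vol(\lambda L)} .
\]
By \eqref{eq:sum} and the Cauchy--Schwarz inequality,
\[
\int f_+^2\ge\frac{1}{4(2+\frac1d)^d\vol L}\ge\frac1{4\sqrt e\,2^d\vol L}.
\]
If $X'$ is an independent copy of $X$, then
\[
\int f_\pm^2=\frac{\E\vol\big((X\pm\lambda L)\cap(X'\pm\lambda L)\big)}{\vol(\lambda L)^2}.
\]
The reflection $y\mapsto X+X'-y$ maps the intersection with plus signs onto the one with minus signs. Hence $\int f_-^2=\int f_+^2$. Using $\sup f_-\ge\int f_-^2$ and $\lambda^d\ge1/e$, we obtain
\[
\sup_y\nu(y+\lambda L)\ge\frac{\lambda^d}{4\sqrt e\,2^d}>\frac1{18\cdot2^d}>\alpha .
\]
Choose $y$ with $\nu(y+\lambda L)>\alpha$. Then $v=y/(1-\lambda)$ is a light source, which proves (i).

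\textbf{Step 5: proof of (ii).} Suppose first that $F(u)>D+\tau$ for some $u\in L$. The set $\{F\le D+\tau\}$ is closed and convex, so some open half-space $G\ni u$ is disjoint from it. Since $G$ meets $L$, it is not small. Thus $F>D+\tau$ on a set of mass at least $\alpha$.

Otherwise $F\le D+\tau$ on $L$. For $u\in L$, convexity gives
\[
F\big((1-\lambda)v+\lambda u\big)\le\frac{d}{d+1}(D+\tau)<D-\tau,
\]
where the last inequality is equivalent to $D>(2d+1)\tau$. Thus $F<D-\tau$ on $(1-\lambda)v+\lambda L$, which has mass greater than $\alpha$. \qed

\subsection{Proof of Lemma~\ref{lem:bad}}
We bound the total variance by telescoping squares, as \citet{zhangji} do, and control the error by the variance itself, as in \citet{chen}.

Shift $h^*$ into $[0,H]$. Write $h_t=h^*(s_t)$, $reg_t=reg_{s_t,a_t}$ and $\bar H=H+1\le2H$. Let $\E_t$ denote expectation given the history up to and including $(s_t,a_t)$. Put
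\[
y_t=r_t+h_{t+1}\in[0,\bar H],\qquad \mu_t=\E_ty_t=h_t+\rho^*-reg_t,\qquad V_t=\E_ty_t^2-\mu_t^2 .
\]
Fix an interval $I$ of length $n$. All sums below run over $I$. Let $M=\sum(y_t-\mu_t)$ and $V=\sum V_t$. Telescoping gives
\begin{equation}\label{eq:tele}
\Big|\sum(r_t+reg_t-\rho^*)\Big|\le|M|+H,\qquad\text{and hence}\qquad\sum reg_t\le|M|+H+n .
\end{equation}

We have $y_t^2\le h_{t+1}^2+2\bar H$. We also have $h_t^2-\mu_t^2\le2\bar H\,reg_t$: this is clear if $\mu_t\ge h_t$, and otherwise $0<h_t-\mu_t\le reg_t$ and $h_t+\mu_t\le2\bar H$. With $x_t=\E_ty_t^2-y_t^2$, it follows that
\[
V=\sum x_t+\sum(y_t^2-\mu_t^2)\le\sum x_t+\bar H^2+2\bar H\Big(n+\sum reg_t\Big).
\]
The $x_t$ are martingale differences with $|x_t|\le\bar H^2$ and $\E_tx_t^2\le\E_t(y_t^2-\mu_t^2)^2\le4\bar H^2V_t$. By Lemma~\ref{lem:freedman} with $\eta=1/(8\bar H^2)$, with probability at least $1-e^{-\gamma}$ we have $\sum x_t\le V/2+8\bar H^2\gamma$. Together with \eqref{eq:tele} and $\gamma\ge1$, this gives
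\begin{equation}\label{eq:var}
V\le22\bar H^2\gamma+8\bar Hn+4\bar H|M| .
\end{equation}

Now apply Lemma~\ref{lem:freedman} to $\pm(y_t-\mu_t)$ with $\eta=\min\{1/(8\bar H),\sqrt{\gamma/(8\bar Hn)}\}$. With probability at least $1-2e^{-\gamma}$ we have $|M|\le\eta V+\gamma/\eta$. Substituting \eqref{eq:var},
\[
|M|\le\tfrac12|M|+2\sqrt{8\bar Hn\gamma}+\big(\tfrac{22}8+8\big)\bar H\gamma .
\]
So $|M|\le16\sqrt{Hn\gamma}+43H\gamma$, and by \eqref{eq:tele} the interval $I$ does not cause the bad event. There are at most $T^2$ intervals, so $\Prob(B)\le3T^2e^{-\gamma}=\delta$. \qed

\subsection{Proof of Lemma~\ref{lem:episodes}}
At the start of an episode, $\Theta$ is compact and has positive volume, so Lemma~\ref{lem:main} applies to its uniform distribution. The function $F_I$ is convex, and $F_I(v)=0$ because every action of the episode is greedy for $v$. If the episode fails, then $D_I>(2d+1)\cdot3b_j$. By Lemma~\ref{lem:main}(ii) with $\tau=3b_j$, the update multiplies $\vol\Theta$ by at most $1-\alpha$.

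Since $(1-\alpha)^{K+1}(W+1)^d<T^{-d}$, the test rejects no later than its $(K+1)$-th failure. It accepts at its $K$-th pass. Among any $2K$ episodes there are $K+1$ failures or $K$ passes. \qed

\subsection{Proof of Lemma~\ref{lem:optimism}}
Consider a test at level $j$ with $\rho^*\le\rho\le\rho^*+\epsilon_j$, and one of its episodes $I$. By \eqref{eq:good},
\[
|F_I(\theta^*)-D_I|\le b_j+n_j\epsilon_j=2b_j .
\]
The function $F_I$ is $2|I|$-Lipschitz and $|I|\le T$. So every $\theta\in\Ball(\theta^*,1/T)$ satisfies $|F_I(\theta)-D_I|\le2b_j+2\le3b_j$. This ball lies in $\Ball(0,W+1)$ and survives every update, so the test does not reject.

Initially $\rho=1\ge\rho^*$. By induction, a rejection occurs only when $\rho>\rho^*+\epsilon_j$, and after it we still have $\rho>\rho^*$. The target never increases, so $\rho\le1$.

The deficit grows by at most $1$ per step, and an episode stops once the deficit exceeds $(6d+3)b_j$. Hence every episode, including one cut short at time $T$, satisfies
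\[
\sum_{t\in I}(\rho^*-r_t)\le D_I\le(6d+3)b_j+1\le(6d+4)b_j .
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:tests}}
At level $0$ we have $\rho-\rho^*\le1<\epsilon_0$, so there is no rejection. Level $j\ge1$ begins just after a passed episode $I$ of length $n_{j-1}$, with the same target. By \eqref{eq:good} and $F_I(\theta^*)\ge0$,
\[
n_{j-1}(\rho-\rho^*)=D_I-\sum_{t\in I}(\rho^*-r_t)\le(6d+4)b_{j-1}.
\]
So level $j$ begins with $\rho-\rho^*\le(12d+8)\epsilon_j$. Each rejection lowers $\rho$ by $\epsilon_j$ and leaves it strictly above $\rho^*$. There are therefore at most $12d+7$ rejections, and at most one further test. \qed

\subsection{Detailed Proof of Theorem~\ref{thm:upper}}
If $T\le Kn_0$, then $\mathcal R(T)\le T\le\sqrt{Kn_0T}$. Assume that $T>Kn_0$ and that $B^C$ occurs, which has probability at least $1-\delta$ by Lemma~\ref{lem:bad}.

Let $J$ be the last level started. If $J\ge1$, level $J-1$ contained at least $K$ passed episodes, so $T\ge Kn_04^{J-1}$. Thus $2^J\le2\sqrt{T/(Kn_0)}$, and this also holds when $J=0$. By Lemmas~\ref{lem:episodes}--\ref{lem:tests} and $b_j=60\cdot2^jn_0$,
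\[
\mathcal R(T)\le\sum_{j=0}^J(12d+8)\cdot2K\cdot(6d+4)b_j\le400d^2K\cdot60n_02^{J+1}\le10^5d^2\sqrt{Kn_0T}.
\]
Finally, $K\le64d^22^d\log(2WT)$ and $n_0\le2H\gamma\le4H\log(2WT/\delta)$. Substituting these bounds proves the theorem in both cases. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
As in the constructions of \citet{weisz22} and \citet{kane}, the agent searches for a hidden vertex of a cube. We arrange that a random binary offer has exactly the same expected worth at every wrong vertex. The observations then reveal nothing about the distance to the hidden vertex, and the agent faces a bandit with $2^{d-1}$ arms. Put
\[
m=d-1,\quad \ell=\Big\lfloor\frac H6\Big\rfloor,\quad n=\Big\lfloor\frac T{\ell+2}\Big\rfloor,\quad \epsilon=\min\Big\{\frac1{4m^3},\ \frac18\sqrt{\frac{2^m}n}\Big\},\quad u=\frac{\ell\epsilon}2 .
\]
Then $\ell\ge H/12$, $\ell+2\le3\ell\le H/2$ and $n\ge T/(6\ell)$.

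\subsection{Move-to-Front Offers}
Let $\mathcal X$ be the set of $x\in\mathbb Z^m$ for which $(|x_1|,\dots,|x_m|)$ is a permutation of $(1,\dots,m)$. For $j\in\{1,\dots,m\}$, define $x^{(j)}\in\mathcal X$ by
\[
x^{(j)}_i=\begin{cases}x_i+\sgn(x_i)&\text{if }|x_i|<j,\\ -\sgn(x_i)&\text{if }|x_i|=j,\\ x_i&\text{if }|x_i|>j.\end{cases}
\]
If the absolute values are read as positions in a list, this flips the sign in position $j$ and moves it to the front. For $\sigma\in\{-1,1\}^m$ let
\[
A_\sigma(x,j)=\langle x^{(j)}-x,\sigma\rangle-(2j-1).
\]

\begin{lemma}\label{lem:offer}
For all $x$ and $\sigma$, we have $\sum_{j=1}^m\max\{A_\sigma(x,j),0\}=\mathbb I[\sgn(x)\ne\sigma]$.
\end{lemma}
\begin{proof}
Let $e_k=\sigma_i\sgn(x_i)$, where $i$ is the coordinate with $|x_i|=k$. Then
\[
\langle x^{(j)}-x,\sigma\rangle=e_1+\dots+e_{j-1}-(j+1)e_j .
\]
This equals $2j$ if $j$ is the first index with $e_j=-1$, and it is at most $2j-2$ otherwise. Such a first index exists exactly when $\sgn(x)\ne\sigma$.
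\end{proof}

\subsection{The MDPs}
For each $\sigma\in\{-1,1\}^m$, the MDP $M_\sigma$ has actions $a\in\{0,1\}$ and runs in cycles of $\ell+2$ steps. The action matters only at decision states.
\begin{itemize}
\item A \emph{lottery state} $x\in\mathcal X$ pays $0$ and leads to the decision state $(x,j,z)$. Here $j$ is uniform on $\{1,\dots,m\}$, and $z$ is an independent Bernoulli variable with mean $\frac12+\epsilon\,\mathbb I[\sgn(x)=\sigma]$.
\item A \emph{decision state} $(x,j,z)$ pays $0$ and leads to the payment state $[x',c,\ell]$. Here $x'=x$ if $a=0$ and $x'=x^{(j)}$ if $a=1$, while
\[
c=\tfrac12\big(1+z-a\,\epsilon m(2j-1)\big)\in[0,1].
\]
\item A \emph{payment state} $[x,c,k]$, with $1\le k\le\ell$, pays $c$ and leads to $[x,c,k-1]$. We identify $[x,c,0]$ with the lottery state $x$.
\end{itemize}
The initial state is a fixed lottery state, and we keep only the states reachable from it. These do not depend on $\sigma$. Any element of $\mathcal X$ can be reached from any other, by moving the coordinates to the front one after another and correcting each sign with the move $j=1$. So $M_\sigma$ is finite and communicating.

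Set $\rho^*=(\frac34\ell+u)/(\ell+2)\in[0,1]$, and define
\begin{align*}
q^*(x,a)&=um\langle x,\sigma\rangle,\\
q^*((x,j,z),a)&=-\rho^*+\ell(c-\rho^*)+um\langle x',\sigma\rangle,\\
q^*([x,c,k],a)&=k(c-\rho^*)+um\langle x,\sigma\rangle,
\end{align*}
with $h^*=\max_aq^*$. We check that $q^*(s,a)=r_{s,a}-\rho^*+P_{s,a}h^*$, which gives \eqref{eq:bellman}. At decision and payment states this is immediate. Substituting $c$ and $x'$ gives
\[
h^*(x,j,z)=\tfrac\ell2(1+z)-(\ell+1)\rho^*+um\langle x,\sigma\rangle+um\max\{A_\sigma(x,j),0\}.
\]
At a lottery state $x$, Lemma~\ref{lem:offer} then yields
\begin{align*}
-\rho^*+\E\,h^*(x,j,z)&=\tfrac34\ell+u\,\mathbb I[\sgn(x)=\sigma]-(\ell+2)\rho^*+um\langle x,\sigma\rangle+u\,\mathbb I[\sgn(x)\ne\sigma]\\
&=um\langle x,\sigma\rangle,
\end{align*}
as required.

Each $q^*(s,a)$ has the form $c_0+\langle um\,y,\sigma\rangle$, where $c_0\in\R$ and $y\in\mathcal X$ depend on $(s,a)$ but not on $\sigma$. We have $|c_0|\le\ell+1\le2\ell$ and $\|um\,y\|_1\le um^3\le\ell/8$. Hence $|q^*|\le3\ell\le H/2$, so $sp(h^*)\le H$. The features $\phi(s,a)=(c_0,um\,y)/H\in\R^d$ have norm at most $1$, and $q^*=\langle\phi,\theta^*\rangle$ for $\theta^*=H(1,\sigma)$.

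\subsection{The Regret}
Fix an algorithm. Let $N_\sigma$ be the number of cycles among the first $n$ whose lottery state has sign vector $\sigma$. In $M_\sigma$, a cycle starting at $x$ pays at most $\frac\ell2(1+z)$, whose conditional mean is
\[
\tfrac34\ell+u\,\mathbb I[\sgn(x)=\sigma]=(\ell+2)\rho^*-u\,\mathbb I[\sgn(x)\ne\sigma].
\]
Fewer than $\ell+2\le H$ steps follow the first $n$ cycles. Therefore
\begin{equation}\label{eq:lb}
\E_\sigma[\mathcal R(T)]\ge u\,(n-\E_\sigma N_\sigma)-H .
\end{equation}

We finish with the change of measure of \citet{auer}. Let $\Prob_\sigma$ be the law of the first $n$ cycles in $M_\sigma$, and let $\Prob_0$ be their law when every $z$ has mean $\frac12$. The two environments differ only in the law of $z$ at lottery states with sign vector $\sigma$. By the chain rule and $\epsilon\le\frac14$,
\[
\mathrm{KL}(\Prob_0\,\|\,\Prob_\sigma)=-\tfrac12\log(1-4\epsilon^2)\,\E_0N_\sigma\le4\epsilon^2\,\E_0N_\sigma .
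\]
Pinsker's inequality gives $\E_\sigma N_\sigma\le\E_0N_\sigma+n\epsilon\sqrt{2\E_0N_\sigma}$. Since $\sum_\sigma N_\sigma=n$, Jensen's inequality gives
\[
2^{-m}\sum_\sigma\E_\sigma N_\sigma\le\frac n{2^m}+n\epsilon\sqrt{\frac{2n}{2^m}}\le\frac n2+\frac{\sqrt2}8n\le\frac34n .
\]
By \eqref{eq:lb}, some $\sigma$ satisfies
\[
\E_\sigma[\mathcal R(T)]+H\ge\frac{\ell\epsilon n}8=\min\Big\{\frac{\ell n}{32m^3},\ \frac{\ell\sqrt{2^mn}}{64}\Big\}\ge\frac1{768}\min\Big\{\frac T{d^3},\ \sqrt{2^dHT}\Big\},
\]
where we used $\ell n\ge T/6$ and $\ell\ge H/12$. \qed

\section{Proof of Corollary~\ref{cor:finite}}\label{app:cor}
Join the rollouts into one MDP with states $(s,k)$, in which step $H$ is followed by a fresh initial state. Put
\[
\rho^*=J^*/H,\qquad h^*(s,k)=V_k^*(s)-(H-k+1)\rho^* .
\]
The mean of $h^*(\cdot,1)$ under the initial distribution is zero. So the finite-horizon Bellman equations give \eqref{eq:bellman}, and the optimal gap at $((s,k),a)$ is $V_k^*(s)-Q_k^*(s,a)$. Since $0\le V_k^*\le H-k+1$, the values of $h^*$ lie in $[-H\rho^*,H(1-\rho^*)]$, and $sp(h^*)\le H$. Both assumptions hold, and Theorem~\ref{thm:upper} with $T=NH$ gives the claim. \qed

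\end{document}
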